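# Convergence and Reliability of Regularized Price Signals in Multistage Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In long-term energy planning, prices are read off the Lagrange multipliers of a stochastic linear program. Erbs, Lage, Sagastizábal and Solodov stabilize these multipliers by a quadratic dual regularization. They prove subsequential convergence for two stages and finitely many scenarios, under a constraint qualification. We consider feasible problems with any number of stages and an arbitrary filtration, assuming deterministic constraint matrices, bounded boxes and integrable costs. For every $1\le p<\infty$, the regularized prices are shown to converge in $L^p$ if and only if some multiplier belongs to $L^p$. Up to a constant, their tails are no heavier than those of any integrable multiplier. When a bounded multiplier exists, their $L^1$ error is controlled by the probability that a bound is almost, but not exactly, active. When a square-integrable multiplier exists, conditional sampling with $N$ branches per node adds an error $O(N^{-1/2})$, uniformly in the regularization parameter. The constants depend on the matrices and on the size of a multiplier, but not on the scenario tree. They grow polynomially with the size of the model for networks with one reservoir. For integer matrices of bounded block size and entries they are at most doubly exponential in the horizon, and an example shows that this growth is unavoidable for any estimator of the mean price.

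## 1 Introduction

A hydro-thermal system is operated over many periods, while inflows are revealed gradually. The multipliers of its balance equations give the marginal values of energy and water, and serve as price signals. They are often not unique, and they are computed from a sample of the inflows. A rule for selecting prices is useful only if its output remains meaningful when the sample is redrawn or refined.

The rule proposed in [14] and [7] subtracts $\frac\beta2\|\pi\|^2$ from the dual objective. Its justification, [7, Theorem 3.2], concerns one fixed finite linear program with box constraints. Under a partial Mangasarian–Fromovitz condition, the multipliers of the bounds stay bounded as $\beta\to0$. Along subsequences, the prices then converge to the shortest multiplier compatible with the limiting bound multipliers. The theorem gives no rate and does not describe what happens when the number of scenarios grows. Nor does it cover the multistage model, with continuous inflows, from which the finite program is derived.

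We prove a convergence theorem for that underlying model. The constraint qualification is replaced by a necessary and sufficient condition, and the estimates hold uniformly over all scenario trees.

**Related works and contributions.** Two strengthenings of [7, Theorem 3.2] follow from classical results, and we do not claim them. For a finite linear program, the regularized price equals the minimal-norm multiplier once $\beta$ is small enough [16]. Over a polytope, the threshold is computed in [10] in terms of the vertices. In Hilbert space, Tikhonov regularization converges exactly when a solution exists [1, Chapter 23], which settles convergence in $L^2$. However, with continuous data there may be no threshold, and with three stages there may be integrable multipliers but no square-integrable one.

Rates of Tikhonov regularization in terms of the measure of almost active sets are known in optimal control [24, 5], under a source condition or a bang-bang structure. Our rate has a similar form and needs neither hypothesis. As for sampling, [9] proves consistency of sampled and penalized KKT points for problems with almost sure constraints, under a constraint qualification. Limit laws for linear programs of fixed size with noisy data are given in [13, 15]. Duality and sensitivity of multistage linear programs are studied in [11].

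Under the assumptions of Section 2, our contributions are the following.

- Theorem 3.5, the main result, characterizes convergence of the prices in each $L^p$, $1\le p<\infty$. It compares their tails with those of every integrable multiplier, and gives an explicit error bound for all $\beta>0$.
- Theorem 4.1 bounds the sampling error of multistage prices uniformly in $\beta\ge0$. The error vanishes if an integrable multiplier exists, and is $O(N^{-1/2})$ if a square-integrable one exists.
- Theorem 5.1 shows that the order $N^{-1/2}$, and a doubly exponential dependence on the horizon, cannot be avoided in the worst case.

The proofs use several known ideas. Comparing solutions through sign-compatible vectors is the method of the proximity theorems in [3]. For a fixed matrix, the Lipschitz bounds of [17] and the scaling-independent bounds of [21] are forerunners of Proposition 3.3. Bounds independent of the number of blocks are known for Graver elements, fractionality and proximity in block-structured integer programming [6, 2, 4], and Lemma 3.1 is a simple bound of that kind. The passage from $L^1$ and $L^\infty$ to $L^p$ is a nonlinear interpolation argument in the spirit of [22]. What we add is a truncation lemma on arbitrary filtrations, and its use to control regularized multipliers uniformly in $\beta$.

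**Organization of the paper.** Section 2 states the model. Section 3 presents two examples, the regularization and the convergence theorem. Section 4 deals with sampled trees and Section 5 with lower bounds.

## 2 Formulation of the multistage problem

### 2.1 Data and notation

- **Information.** The stages are $t=1,\dots,H$, and $\mathcal F_1\subseteq\dots\subseteq\mathcal F_H$ is a filtration on a probability space. All processes are adapted, and relations between random variables hold almost surely.
- **Variables.** The decision of stage $t$ is $x_t\in\mathbb R^{n_t}$ and its price vector is $\pi_t\in\mathbb R^{m_t}$. The index $i$ runs over the scalar variables of all stages, and $j$ over the scalar equations of all stages. We set $n:=\max_t n_t$ and $m:=\sum_t m_t$.
- **Matrices.** The matrices $W_t\in\mathbb R^{m_t\times n_t}$ and $T_t\in\mathbb R^{m_t\times n_{t-1}}$ are deterministic, with $T_1=0$ and $T_{H+1}=0$. They form the block bidiagonal constraint matrix $A_\circ\ne0$ of a single scenario. The largest $\ell_1$-norm of a row or column of $A_\circ$ is $\alpha$.
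- **Random data.** The cost $c$ is integrable. The right-hand side $h$ and the bounds $l\le u$ are essentially bounded.

For processes with scalar components $v_k,v_k'$ we write $\langle v,v'\rangle:=\sum_k\mathbb E[v_kv'_k]$ and $\|v\|_p^p:=\sum_k\mathbb E|v_k|^p$, with $\|v\|_\infty:=\max_k\operatorname{ess\,sup}|v_k|$. The corresponding spaces of adapted processes are denoted by $L^p$. The $\ell_1$-norm of a finite vector is $|\cdot|_1$, and $[v]_r$ is the componentwise projection of $v$ onto $[-r,r]$. A number is *between* $a$ and $b$ if it lies in the closed interval with those endpoints, in either order.

### 2.2 Multistage stochastic programming model

Define
$$(Ax)_t:=T_tx_{t-1}+W_tx_t,\qquad (A^*\pi)_t:=W_t^\top\pi_t+T_{t+1}^\top\mathbb E[\pi_{t+1}\mid\mathcal F_t].$$
Then $\langle Ax,\pi\rangle=\langle x,A^*\pi\rangle$ for $x\in L^\infty$ and $\pi\in L^1$. Both operators have norm at most $\alpha$ on $L^1$ and on $L^\infty$. The problem is
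$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=h,\quad x\in B:=\{x\in L^\infty: l\le x\le u\}.\tag{1}$$
**Throughout, (1) is assumed to be feasible.**

The box $B$ is weakly compact in $L^2$. Since it is bounded in $L^\infty$, the pairing with any element of $L^1$ is weakly continuous on it. Hence the solution set $X^0$ of (1) is nonempty. Let $\vartheta$ be the optimal value. A *multiplier* is a process $\pi\in L^1$ such that
$$\langle c,x\rangle+\langle\pi,h-Ax\rangle\ge\vartheta\qquad\text{for all }x\in B.\tag{2}$$
The set of multipliers, which may be empty, is $\Pi$.

Our estimates involve the tail of a price $\pi\in L^1$ and the near-activity of the bounds at a solution $\bar x$:
$$\tau_\pi(M):=\sum_j\mathbb E(|\pi_j|-M)_+,\qquad
\omega_{\bar x}(\varepsilon):=\sum_i\mathbb P\big(0<\bar x_i-l_i\le\varepsilon\ \text{ or }\ 0<u_i-\bar x_i\le\varepsilon\big).$$
Clearly $\tau_\pi(M)\to0$ as $M\to\infty$. Exactly active bounds are not counted in $\omega_{\bar x}$, so $\omega_{\bar x}(\varepsilon)\to0$ as $\varepsilon\downarrow0$, for every distribution and every solution.

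## 3 Convergence of price signals

### 3.1 Two illustrative cases

**Example A.** This is the example of [7, Section 3.1], with the first-stage decision fixed at zero. After observing $\xi\in[-1,1]$, one chooses $x^+,x^-\in[0,2]$, each with unit cost, subject to $x^+-x^-=\xi$. The solution consists of the positive and negative parts of $\xi$, and the minimal-norm multiplier is $\hat\pi=\operatorname{sign}\xi$. For $\varepsilon<1$ we have $\omega_{\bar x}(\varepsilon)=\mathbb P(0<|\xi|\le\varepsilon)$.

**Example B.** At stage 2 a forecast $q\in(0,1]$ is observed, and $x_2\in[0,1]$ is chosen at cost $-x_2$. At stage 3 a drought $G$ occurs with conditional probability $q$. A costless variable $x_3\in[0,1]$ must then satisfy $x_2+x_3=1-\mathbf 1_G$. Feasibility forces $x_2=0$. The multipliers are the integrable $\pi$ such that
$$\pi\le0\text{ on }G,\qquad \pi\ge0\text{ outside }G,\qquad \mathbb E[\pi\mid q]\le-1 .$$
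One of them is $\hat\pi=-\mathbf 1_G/q$. By Hölder's inequality, each satisfies $\|\pi\|_p^p\ge\mathbb E[q^{1-p}]=\|\hat\pi\|_p^p$. If $q$ is uniformly distributed, multipliers exist in $L^p$ exactly for $p<2$, although all the data are bounded.

### 3.2 Dual regularization of multistage problems

Following [14, 7], for $\beta>0$ consider
$$\min_{x\in B}\ \langle c,x\rangle+\frac1{2\beta}\|h-Ax\|_2^2 .\tag{3}$$
Its solution set $X^\beta$ is nonempty by weak compactness. By strict convexity of the penalty, the *regularized price*
$$\pi^\beta:=(h-Ax^\beta)/\beta\in L^\infty$$
is the same for all $x^\beta\in X^\beta$. It is the unique maximizer of the dual function minus $\frac\beta2\|\pi\|_2^2$.

For $\beta\ge0$, consider the system
$$x\in B,\quad Ax+\beta\pi=h,\quad s=c-A^*\pi,\qquad s_i>0\Rightarrow x_i=l_i,\qquad s_i<0\Rightarrow x_i=u_i.\tag{4}$$
Since the *reduced cost* $s$ is adapted, the two implications say that $x$ minimizes $\langle s,\cdot\rangle$ over $B$. Thus the pairs $(x,\pi)$ solving (4) form the set $X^\beta\times\{\pi^\beta\}$ if $\beta>0$, and the set $X^0\times\Pi$ if $\beta=0$.

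Suppose that $(x,s)$ and $(x',s')$ satisfy the implications in (4) for the same box. If $x_i>x_i'$, then $x_i>l_i$ and $x'_i<u_i$, so $s_i\le0\le s_i'$. By symmetry,
$$(s_i-s_i')(x_i-x_i')\le0\qquad\text{for every }i.\tag{5}$$

### 3.3 Back to the two cases

In Example A, $\pi^\beta=[\xi/\beta]_1$. For $\beta<2$ this gives
$$\|\pi^\beta-\hat\pi\|_1=\mathbb E\big[(1-|\xi|/\beta)_+\mathbf 1_{\{\xi\ne0\}}\big]\ge\tfrac12\,\omega_{\bar x}(\beta/2).\tag{6}$$
Depending on the law of $\xi$, convergence can be arbitrarily slow. For uniform $\xi$ the regularization is never exact, and the prices do not converge in $L^\infty$.

In Example B, $x_2^\beta$ minimizes $-x_2+qx_2^2/(2\beta)$ over $[0,1]$. Hence $\pi^\beta=-\mathbf 1_G/\max(q,\beta)$. For uniform $q$, the norm $\|\pi^\beta\|_2$ that is being penalized tends to infinity. Nevertheless, $\pi^\beta\to\hat\pi$ in $L^p$ for every $p<2$, that is, in every $L^p$ containing a multiplier. Theorem 3.5 shows that this is the general behavior.

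### 3.4 Estimates independent of the scenario tree

A *tree* is a finite rooted forest with at most $H$ levels, the roots being at stage 1. Its constraint matrix $\mathbf A$ acts by $(\mathbf Aw)_\nu=T_tw_{\nu^-}+W_tw_\nu$, where $\nu$ is a node of stage $t$ with parent $\nu^-$. No probabilities enter this matrix.

A nonzero vector of a subspace is *elementary* if its support is minimal, for inclusion, among the nonzero vectors of the subspace. Any vector of the subspace whose support is contained in that of an elementary vector is a multiple of it. We call $\rho$ a *circuit* of the tree if $(\rho,-\mathbf A^\top\rho)$ is elementary in the subspace of all pairs of this form. Set
$$\kappa:=\sup\frac{|\rho|_1}{|(\mathbf A^\top\rho)_i|},\qquad K:=\alpha\kappa,\tag{7}$$
where the supremum is over all trees, all their circuits, and all nonzero components of $\mathbf A^\top\rho$. These numbers depend only on the matrices $T_t,W_t$. The entries of $\mathbf A$ are at most $\alpha$ in absolute value, so $K\ge1$.

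**Lemma 3.1.** *Let $d\ge1$ be an integer bounding the ranks of the matrices $T_t$.*

*(i) The constant $\kappa$ is finite.*

*(ii) If $A_\circ$ is an integer matrix, then $\kappa\le D\alpha^D$, where $D:=n(d+1)^H$.*

*(iii) Suppose that $A_\circ$ has entries in $\{0,\pm1\}$, with at most one $+1$ and one $-1$ in each column, and that each $T_t$ has at most one nonzero entry. Then $\kappa\le2m$.*

*Proof.* Let $\rho$ be a circuit. Write $\rho_\nu$ for its block at the node $\nu$, and $\rho^\nu$ for its restriction to $\nu$ and all descendants of $\nu$. Call $\nu$ *charged* if $\rho^\nu\ne0$. By minimality, only one root is charged.

Suppose that a node $\nu$ of stage $t$ has $d+1$ charged children $\nu_0,\dots,\nu_d$. The rank bound gives $\lambda\ne0$ with $\sum_k\lambda_kT_{t+1}^\top\rho_{\nu_k}=0$. Put $\rho':=\sum_k\lambda_k\rho^{\nu_k}\ne0$. Then $\mathbf A^\top\rho'$ equals $\lambda_k\mathbf A^\top\rho$ on the columns of the subtree of $\nu_k$. It vanishes on all other columns, including those of $\nu$. By minimality, $\rho'$ is a multiple of $\rho$. We have shown:

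(∗) if a node has $d+1$ charged children, then $\rho$ vanishes outside their subtrees.

In particular no node has more than $d+1$ charged children. The charged nodes therefore carry at most $n\sum_{t=0}^{H-1}(d+1)^t\le D-1$ columns. On all other columns, $\mathbf A^\top\rho$ vanishes.

Let $S$ be the support of $\rho$, and let $Z$ be the set of columns of charged nodes on which $\mathbf A^\top\rho$ vanishes. By minimality, the left kernel of the submatrix $\mathbf A_{S,Z}$ is the line spanned by $\rho_S$. There are finitely many possibilities for the tree of charged nodes and for $S$ and $Z$. This proves (i).

The matrix $\mathbf A_{S,Z}$ has rank $|S|-1\le D-1$. By Cramer's rule, $\rho$ can be scaled so that its nonzero entries are, up to sign, minors of $\mathbf A_{S,Z}$ of order $|S|-1$. For integer data, the nonzero entries of $\mathbf A^\top\rho$ are then at least 1 in absolute value. Each row of $\mathbf A$ has $\ell_1$-norm at most $\alpha$, so each minor is at most $\alpha^{|S|-1}$ in absolute value. This proves (ii).

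In (iii) we may take $d=1$. If the charged nodes form a path, $\mathbf A_{S,Z}$ is a submatrix of $A_\circ$. Otherwise, by (∗), exactly one node $\nu$ has two charged children, and $S$ lies on two paths strictly below $\nu$. A column meeting the rows of both paths belongs to $\nu$, and has the same single nonzero entry in each path. Change the sign of the rows of one path. In both cases we obtain a matrix with at most one $+1$ and one $-1$ per column, which is totally unimodular. The minors above are then $0$ or $\pm1$, and $|\rho|_1\le|S|\le2m$. □

Item (iii) covers the hydro-thermal model of [7] with one reservoir and any number of zones and thermal plants. To see this, measure water in energy units, let each interconnection flow enter its two zones with opposite signs, and multiply the demand equations by $-1$.

The next lemma transfers the constant $\kappa$ to arbitrary filtrations.

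**Lemma 3.2.** *[Truncation] For every decision process $y\in L^\infty$ and every $r>0$, there is $w\in L^\infty$ such that, for all $i$ and $j$,*
$$w_i\text{ is between }0\text{ and }[y_i]_{\kappa r},\qquad (Aw)_j\text{ is between }[(Ay)_j]_r\text{ and }(Ay)_j.\tag{8}$$

*Proof.* We use [18, Theorem 22.6]: if a subspace $V$ of a Euclidean space does not meet a product $I$ of nonempty real intervals, then some elementary vector of $V^\perp$ has positive inner product with every point of $I$.

Assume first that $y$ takes finitely many values. The histories $(y_1,\dots,y_t)$ of positive probability form a tree, and vectors indexed by its nodes are adapted processes. Apply the theorem to $V=\{(\mathbf Aw,w)\}$ and the intervals in (8). If (8) has no solution, there is a circuit $\rho$, with $\sigma:=\mathbf A^\top\rho$, such that
$$\rho^\top g>\sigma^\top w\tag{9}$$
whenever $w$ satisfies the first condition in (8) and $g$ is componentwise between $[\mathbf Ay]_r$ and $\mathbf Ay$. There are two cases.

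- Some column $i$ of the tree has $\sigma_iy_i>0$ and $|y_i|>\kappa r$. Take $w_i=[y_i]_{\kappa r}$, all other components of $w$ zero, and $g=[\mathbf Ay]_r$. By (7), $\rho^\top g\le r|\rho|_1\le\kappa r|\sigma_i|=\sigma^\top w$.
- There is no such column. Take $w_i=y_i$ where $\sigma_iy_i>0$, $w_i=0$ elsewhere, and $g=\mathbf Ay$. Then $\rho^\top g=\sigma^\top y\le\sigma^\top w$.

Both cases contradict (9).

For general $y$, round its components down to multiples of $1/k$. This gives adapted, finitely valued processes $y^k$, with $y^k\to y$ and $Ay^k\to Ay$ in $L^\infty$. The corresponding $w^k$ satisfy $\|w^k\|_\infty\le\kappa r$. Along a subsequence, $w^k\to w$ and $Aw^k\to Aw$ weakly in $L^2$. The endpoints of the intervals in (8) converge uniformly, and almost sure inequalities are preserved by weak limits. Hence $w$ satisfies (8). □

Letting $r$ tend to zero in this lemma gives a Lipschitz estimate in which $\beta$ does not appear.

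**Proposition 3.3.** *Let $\beta>0$. Suppose that $(x,\pi)$ and $(x',\pi')$ solve (4) for the same $\beta$, $h$ and $B$, with respective costs $c,c'\in L^1$. Then*
$$\|\pi-\pi'\|_1\le\kappa\|c-c'\|_1 .$$

*Proof.* Put $y:=x-x'$ and $\delta:=\pi-\pi'$, so that $Ay=-\beta\delta$. For $r>0$, take $w$ from Lemma 3.2. Each $w_i$ is between $0$ and $y_i$, so (5) gives
$$0\ge\langle w,s-s'\rangle=\langle w,c-c'\rangle-\langle Aw,\delta\rangle .$$
By (8), $-(Aw)_j\delta_j\ge\min(r,\beta|\delta_j|)\,|\delta_j|$ and $\|w\|_\infty\le\kappa r$. After division by $r$,
$$\sum_j\mathbb E\big[\min(1,\beta|\delta_j|/r)\,|\delta_j|\big]\le\kappa\|c-c'\|_1 .$$
Let $r\downarrow0$ and apply monotone convergence. □

A different choice of $r$ handles bounded multipliers.

**Proposition 3.4.** *Let $\bar x\in X^0$, and let $\pi\in\Pi$ satisfy $\|\pi\|_\infty\le M$ for some $M>0$.*

*(i) For all $\beta>0$ and $x^\beta\in X^\beta$, there is $w$ with $\|w\|_\infty\le\kappa M\beta$, $\bar x+w\in X^\beta$ and $x^\beta-w\in X^0$. Moreover, $\|\pi^\beta\|_\infty\le KM$.*

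*(ii) There is $\tilde\pi\in L^\infty$ such that $\|\pi^\beta-\tilde\pi\|_1\le2K^2M\,\omega_{\bar x}(\kappa M\beta)$ for all $\beta>0$.*

*Proof.* Write $s:=c-A^*\pi$ and $s^\beta:=c-A^*\pi^\beta$.

For (i), apply Lemma 3.2 with $y:=x^\beta-\bar x$ and $r:=M\beta$. Note that $Ay=-\beta\pi^\beta$. Each component of $y-w$ is between $0$ and that of $y$. By (5),
$$0\le-\langle y-w,s^\beta-s\rangle=\sum_j\mathbb E\big[(Ay-Aw)_j\,(\pi_j^\beta-\pi_j)\big].\tag{10}$$
Consider the event $(Ay-Aw)_j\ne0$. There, (8) forces $|(Ay)_j|>r$, that is, $|\pi^\beta_j|>M$. Thus $\pi^\beta_j-\pi_j$ is nonzero and has the sign of $\pi_j^\beta$. Also by (8), $(Ay-Aw)_j$ has the sign of $(Ay)_j=-\beta\pi^\beta_j$. The integrand in (10) is therefore strictly negative on this event and zero outside it. We conclude that $Aw=Ay$. In particular, $\|\pi^\beta\|_\infty=\|Aw\|_\infty/\beta\le KM$.

The points $\bar x+w$ and $x^\beta-w$ are componentwise between $\bar x$ and $x^\beta$, so they lie in $B$. The first has the same residual as $x^\beta$, and the second is feasible for (1). Optimality of $x^\beta$ and of $\bar x$ gives
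$$\langle c,\bar x+w\rangle\ge\langle c,x^\beta\rangle,\qquad\langle c,x^\beta-w\rangle\ge\langle c,\bar x\rangle .$$
The sum of these inequalities is an equality, so both are equalities. This proves (i).

For (ii), define a box $B'$, independent of $\beta$, by the bounds
$$l'_i:=-\kappa M\,\mathbf 1_{\{\bar x_i>l_i\}},\qquad u_i':=\kappa M\,\mathbf 1_{\{\bar x_i<u_i\}} .$$
Let $\tilde\pi$ be the regularized price for the cost $c$, right-hand side $0$, box $B'$ and parameter $1$.

Fix $\beta>0$. By (i), we can choose $x^\beta=\bar x+\beta z\in X^\beta$ with $\|z\|_\infty\le\kappa M$. Then $z\in B'$ and $Az+\pi^\beta=0$. Define
$$E_i:=\{s_i^\beta>0,\ \bar x_i>l_i\}\cup\{s_i^\beta<0,\ \bar x_i<u_i\},\qquad e_i:=s_i^\beta\mathbf 1_{E_i}.$$
If $s_i^\beta-e_i>0$, then $s_i^\beta>0$ and $E_i$ does not occur. In that case $x_i^\beta=l_i=\bar x_i$, so $z_i=0=l_i'$. Likewise, $s_i^\beta-e_i<0$ implies $z_i=u_i'$. Hence $(z,\pi^\beta)$ solves (4) for the cost $c-e$, right-hand side $0$, box $B'$ and parameter $1$. Proposition 3.3 gives
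$$\|\pi^\beta-\tilde\pi\|_1\le\kappa\|e\|_1 .$$

It remains to bound $e$. On the first part of $E_i$ we have $x_i^\beta=l_i<\bar x_i$, so $0<\bar x_i-l_i\le\kappa M\beta$ and $s_i\le0<s_i^\beta$. The second part is symmetric. Therefore $\sum_i\mathbb P(E_i)\le\omega_{\bar x}(\kappa M\beta)$, and on $E_i$,
$$|s_i^\beta|\le|s_i^\beta-s_i|\le\alpha\|\pi^\beta-\pi\|_\infty\le2\alpha KM .$$
Multiplying these bounds proves (ii). □

### 3.5 Asymptotic properties of the regularized prices

**Theorem 3.5.** *[Primal and dual convergence for problem (1)] Under the assumptions of Section 2, and with $\kappa$ and $K$ from (7), the following holds.*

*(i) For all $\beta>0$, $\|\pi^\beta\|_1\le\kappa\|c\|_1$. If $x^\beta\in X^\beta$ and $\beta\downarrow0$, then $\langle c,x^\beta\rangle\to\vartheta$, and every weak accumulation point of $x^\beta$ in $L^2$ solves (1).*

*(ii) Let $1\le p<\infty$. The prices $\pi^\beta$ converge in the norm of $L^p$ as $\beta\downarrow0$ if and only if $\Pi\cap L^p\neq\emptyset$. The limit $\hat\pi$ is a multiplier. If $\Pi\cap L^2\ne\emptyset$, then $\hat\pi$ is the unique multiplier of least $L^2$-norm, and $\|\pi^\beta\|_2\le\|\hat\pi\|_2$.*

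*(iii) For all $\pi\in\Pi$, $\beta>0$, $M>0$ and $1\le p\le\infty$,*
$$\tau_{\pi^\beta}(KM)\le K\tau_\pi(M),\qquad\|\pi^\beta\|_p\le K\|\pi\|_p .\tag{11}$$

*(iv) For all $\pi\in\Pi$, $\bar x\in X^0$, $\beta>0$ and $M>0$,*
$$\|\pi^\beta-\hat\pi\|_1\le2K\tau_\pi(M)+2K^2M\,\omega_{\bar x}(\kappa M\beta).\tag{12}$$

*(v) If some multiplier satisfies $\|\pi\|_\infty\le M$, with $M>0$, then the Hausdorff distance in $L^\infty$ between $X^\beta$ and $X^0$ is at most $\kappa M\beta$.*

*Proof.* Item (v) is contained in Proposition 3.4(i). For the other items, fix $\bar x\in X^0$.

*Step 1: item (i).* The pair $(\bar x,0)$ solves (4) for the zero cost and any $\beta$. Proposition 3.3 gives $\|\pi^\beta\|_1\le\kappa\|c\|_1$. Thus $\|h-Ax^\beta\|_1\to0$, and weak accumulation points of $x^\beta$ are feasible. Comparison with $\bar x$ in (3) gives $\langle c,x^\beta\rangle\le\vartheta$, so they are optimal. Weak compactness of $B$ then yields $\langle c,x^\beta\rangle\to\vartheta$.

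*Step 2: limits are multipliers.* By (4), for every $x\in B$,
$$\langle c,x\rangle+\langle\pi^\beta,h-Ax\rangle\ge\langle c,x^\beta\rangle+\beta\|\pi^\beta\|_2^2\ge\langle c,x^\beta\rangle .$$
By Step 1, any weak $L^1$ limit of a sequence $\pi^{\beta_k}$ with $\beta_k\downarrow0$ satisfies (2). This proves necessity in (ii), and shows that the limit is a multiplier.

*Step 3: reduction to bounded multipliers.* Let $\pi\in\Pi$ and $M>0$, and define
$$c_M:=c-A^*(\pi-[\pi]_M).$$
Then $c_M-A^*[\pi]_M=c-A^*\pi$. Hence $(\bar x,[\pi]_M)$ solves (4) with $\beta=0$ and cost $c_M$. Also $\|c-c_M\|_1\le\alpha\tau_\pi(M)$. Let $\pi_M^\beta$ be the regularized price for the cost $c_M$. Propositions 3.3 and 3.4 give a process $\tilde\pi_M$ such that, for all $\beta>0$,
$$\|\pi^\beta-\pi_M^\beta\|_1\le K\tau_\pi(M),\qquad\|\pi_M^\beta\|_\infty\le KM,\qquad\|\pi_M^\beta-\tilde\pi_M\|_1\le2K^2M\,\omega_{\bar x}(\kappa M\beta).\tag{13}$$

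*Step 4: convergence in $L^1$, and item (iv).* By (13),
$$\limsup_{\beta,\beta'\downarrow0}\|\pi^\beta-\pi^{\beta'}\|_1\le2K\tau_\pi(M).$$
Letting $M\to\infty$ shows that $\pi^\beta$ converges in $L^1$ to some $\hat\pi$. Letting $\beta\downarrow0$ in (13) gives $\|\hat\pi-\tilde\pi_M\|_1\le K\tau_\pi(M)$. Adding the first and third bounds of (13) to this one yields (12).

*Step 5: item (iii).* The second bound in (13) implies $(|\pi_j^\beta|-KM)_+\le|(\pi^\beta-\pi^\beta_M)_j|$. The first bound in (13) then gives the tail estimate in (11), which can be written as $\tau_{\pi^\beta/K}\le\tau_\pi$. The norm estimate follows for $p=1$ by letting $M\downarrow0$, and for $p=\infty$ by letting $M\downarrow\|\pi\|_\infty$.

For $1<p<\infty$ and $R\ge0$, Tonelli's theorem gives, for any $v\in L^1$,
$$\big\|(|v|-R)_+\big\|_p^p=p(p-1)\int_R^\infty\tau_v(M)\,(M-R)^{p-2}\,dM .$$
Therefore
$$\big\|(|\pi^\beta|/K-R)_+\big\|_p\le\big\|(|\pi|-R)_+\big\|_p .\tag{14}$$
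Taking $R=0$ completes (iii).

*Step 6: the rest of item (ii).* Let $\pi\in\Pi\cap L^p$ with $1<p<\infty$. The right side of (14) tends to zero as $R\to\infty$. Thus the variables $|\pi_j^\beta|^p$ are uniformly integrable, and the $L^1$ convergence of Step 4 holds in $L^p$.

Finally, let $\pi\in\Pi\cap L^2$. Summing and integrating (5) for the pairs $(x^\beta,\pi^\beta)$ and $(\bar x,\pi)$ gives $\beta\langle\pi^\beta-\pi,\pi^\beta\rangle\le0$. Hence $\|\pi^\beta\|_2\le\|\pi\|_2$, and in the limit $\|\hat\pi\|_2\le\|\pi\|_2$. The minimizer is unique because $\Pi$ is convex. Taking $\pi=\hat\pi$ gives the last inequality in (ii). □

Let us compare this with [7, Theorem 3.2]. The finite program treated there is the case of (1) with one stage and a one-point probability space, up to the sign convention for $\pi$. Linear programming duality gives $\Pi\ne\emptyset$. The whole family of prices therefore converges without condition (26) of [7]. So do the bound multipliers, taken as the positive and negative parts of the reduced cost.

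More generally, suppose that $\|\pi\|_\infty\le M$ for some $\pi\in\Pi$, so that the first term in (12) vanishes. If all nonzero distances from the components of $\bar x$ to their bounds are at least $\gamma$, then
$$\pi^\beta=\hat\pi\qquad\text{for }\beta<\gamma/(\kappa M).\tag{15}$$
Given $\gamma$ and $M$, this threshold involves neither the number of scenarios nor their probabilities. If instead $\omega_{\bar x}(\varepsilon)=O(\varepsilon^a)$, the error is $O(\beta^a)$. By (6), the dependence on $\omega_{\bar x}$ cannot be improved in general, except for constants. Example A also shows that $p=\infty$ must be excluded from (ii).

It is classical that relatively complete recourse leads to integrable multipliers [19]. The following version gives bounded ones. In energy models, its hypothesis is the property that spillage and deficit variables are meant to provide.

**Corollary 3.6.** *Suppose that $c\in L^\infty$. Suppose also that, almost surely, for each $t$ and each $y\in[l_{t-1},u_{t-1}]$ there is $y'\in[l_t,u_t]$ with $T_ty+W_ty'=h_t$, the term in $y$ being absent for $t=1$. Then $\Pi\cap L^\infty\ne\emptyset$, and $\pi^\beta\to\hat\pi$ in every $L^p$ with $p<\infty$.*

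*Proof.* For almost every outcome, $(x_t^\beta,\pi_t^\beta)$ solves (4) for a deterministic one-stage problem. Its matrix is $W_t$, its right-hand side is $h_t-T_tx^\beta_{t-1}$, and its cost is $\tilde c_t:=c_t-T_{t+1}^\top\mathbb E[\pi^\beta_{t+1}\mid\mathcal F_t]$. This problem is feasible by hypothesis. Theorem 3.5(i) gives $|\pi_t^\beta|_1\le\kappa_t|\tilde c_t|_1$, with $\kappa_t$ depending only on $W_t$. (If $W_t=0$, feasibility gives $\pi_t^\beta=0$.)

Backward induction on $t$ yields $\sup_\beta\|\pi^\beta\|_\infty<\infty$. A weak $L^2$ accumulation point as $\beta\downarrow0$ is bounded, and it is a multiplier by Step 2 above. Theorem 3.5(ii) concludes the proof. □

## 4 Sample-insensitivity for multistage problems

Let $\mathcal F_t$ be generated by the history $(\xi_1,\dots,\xi_t)$ of a sequence of random vectors, with $\xi_1$ deterministic. We build a tree by conditional sampling [20]. Every node of stage $t<H$ has $N$ equally weighted children. Given the history of the node, their observations are independent and follow the conditional law of $\xi_{t+1}$. No independence between different nodes is required. For stagewise independent data, all nodes of a stage may thus share one sample, as in stochastic dual dynamic programming.

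Expectation over the sample is denoted by $\mathbf E$. The expectation and the $L^1$-norm on the sampled tree are $\mathbb E_N$ and $\|\cdot\|_{1,N}$. An adapted process is a Borel function of the history, so it can be evaluated at the nodes. By induction, the history of each node has the law of the true history. Hence almost sure relations remain valid at all nodes, and
$$\mathbf E\|v\|_{1,N}=\|v\|_1\qquad\text{for }v\in L^1.\tag{16}$$

In particular, the sampled problem is almost surely feasible. Let $\pi_N^\beta$ be its regularized price and $\pi_N^0$ its minimal-norm multiplier. Both are measurable in the sample: the first is continuous in the node data, and the second is its limit. We also write $\pi^0:=\hat\pi$.

**Theorem 4.1.** *[Sampling error, uniformly in $\beta$]*

*(i) If $\Pi\ne\emptyset$, then $\sup_{\beta\ge0}\mathbf E\|\pi_N^\beta-\pi^\beta\|_{1,N}\to0$ as $N\to\infty$. Consequently, $\mathbf E\|\pi_N^{\beta_N}-\hat\pi\|_{1,N}\to0$ for every sequence of nonnegative numbers $\beta_N\to0$.*

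*(ii) If $\Pi\cap L^2\ne\emptyset$, then for all $\beta\ge0$, $N\ge1$ and $j$,*
$$\mathbf E\|\pi_N^\beta-\pi^\beta\|_{1,N}\le\frac{K\sqrt m\,\|\hat\pi\|_2}{\sqrt N},\qquad
\mathbf E\big|\mathbb E_N[\pi^\beta_{N,j}]-\mathbb E[\pi_j^\beta]\big|\le\frac{(K\sqrt m+\sqrt H)\,\|\hat\pi\|_2}{\sqrt N}.\tag{17}$$

*Proof.* For a node $\nu$ of stage $t<H$ and an integrable $\mathcal F_{t+1}$-measurable variable $Y$, define
$$\Delta_\nu Y:=\frac1N\sum_{\nu'\text{ child of }\nu}Y(\nu')-\mathbb E[Y\mid\mathcal F_t](\nu).$$
Given the history of $\nu$, this is an average of $N$ independent centered variables. Hence
$$\mathbf E|\Delta_\nu Y|\le\min\big\{2\,\mathbb E|Y|,\ (\mathbb E[Y^2]/N)^{1/2}\big\}.\tag{18}$$

Let $\beta>0$, and evaluate a solution $(x^\beta,\pi^\beta)$ of (4) at the nodes. Put $e(\nu):=T_{t+1}^\top\Delta_\nu\pi_{t+1}^\beta$, with $e=0$ at stage $H$. The adjoint $A_N^*$ of the sampled problem satisfies $A_N^*\pi^\beta=A^*\pi^\beta+e$. Thus $(x^\beta,\pi^\beta)$ solves (4) on the sampled tree for the cost $c+e$. Proposition 3.3 applies on that tree with the same $\kappa$, and gives
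$$\|\pi_N^\beta-\pi^\beta\|_{1,N}\le\kappa\|e\|_{1,N}.$$
Split $\pi^\beta$ into $[\pi^\beta]_{KM}$ and a remainder. By (18) and (11), for every $\pi\in\Pi$ and $M>0$,
$$\mathbf E\|\pi_N^\beta-\pi^\beta\|_{1,N}\le K^2\big(mM/\sqrt N+2\tau_\pi(M)\big).\tag{19}$$
If $\Pi\cap L^2\neq\emptyset$, we apply (18) without splitting. This gives the bound $KN^{-1/2}\sum_j\|\pi_j^\beta\|_2$, which is at most $K\sqrt{m/N}\,\|\hat\pi\|_2$ by Cauchy–Schwarz and Theorem 3.5(ii).

Both bounds extend to $\beta=0$. Indeed, Theorem 3.5 on the sampled tree gives $\pi_N^\beta\to\pi_N^0$ almost surely. By Fatou's lemma and (16),
$$\mathbf E\|\pi_N^0-\hat\pi\|_{1,N}\le\liminf_{\beta\downarrow0}\big(\mathbf E\|\pi_N^\beta-\pi^\beta\|_{1,N}+\|\pi^\beta-\hat\pi\|_1\big),$$
and the last term tends to zero. This proves the first bound in (17). The first assertion of (i) follows from (19), letting $N\to\infty$ and then $M\to\infty$. The second follows from the first, (16) and Theorem 3.5(ii).

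For the mean price, let $j$ belong to stage $t$ and set $Y_k:=\mathbb E[\pi_j^\beta\mid\mathcal F_k]$. Then
$$\mathbb E_N[\pi_j^\beta]-\mathbb E[\pi_j^\beta]=\sum_{k=1}^{t-1}\mathbb E_N[Y_{k+1}-Y_k].$$
The $k$-th term is the average of $\Delta_\nu(Y_{k+1}-Y_k)$ over the nodes of stage $k$. By (18) and orthogonality of martingale increments, the sum has expected absolute value at most $\sqrt{H/N}\,\|\pi^\beta_j\|_2\le\sqrt{H/N}\,\|\hat\pi\|_2$. Adding the first bound in (17) gives the second. □

If some multiplier is bounded by $M$, then $\|\hat\pi\|_2\le\sqrt m\,M$, and (12) and (17) combine into
$$\mathbf E\|\pi_N^\beta-\hat\pi\|_{1,N}\le\frac{KmM}{\sqrt N}+2K^2M\,\omega_{\bar x}(\kappa M\beta).\tag{20}$$
Neither term grows when $\beta$ decreases. Consider the two managers of [7], who draw different samples and use the same $\beta$. Their mean prices differ, in expectation, by at most twice the second bound in (17), however small $\beta$ is.

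## 5 Dependence on the horizon

The bound in Lemma 3.1(ii) is doubly exponential in $H$. We now show that this reflects a property of the prices themselves. The construction doubles the length of a chain of equations at each stage. This device goes back to [8]; see [12] for related lower bounds in integer programming.

Let $H\ge2$ and $J:=2^{H-1}$. At each stage $t\ge2$ a bit $\varepsilon_t$ is observed, with $\mathbb P(\varepsilon_t=1)=2^{-(H-t+1)}$. At stage 2 a variable $\zeta\in[-1,1]$ with mean $\mu$ is also observed. All these variables are independent.

Each stage has decisions $y_t^-,y_t^0,y_t^+\in[-1,1]$, except that $y_1^-$ is fixed at zero by its bounds and $y_H^0$ is absent. For $t\ge2$ we impose
$$\begin{aligned}
y_t^--y_{t-1}^-+z_{t,1}&=0,& y_t^+-y_{t-1}^0+z_{t,2}&=0,& |z_{t,1}|,|z_{t,2}|&\le\varepsilon_t,\\
y_t^--y_{t-1}^0+z_{t,3}&=0,& y_t^+-y_{t-1}^++z_{t,4}&=0,& |z_{t,3}|,|z_{t,4}|&\le1-\varepsilon_t.
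\end{aligned}\tag{21}$$
The two equations whose slack variables are fixed at zero are called *enforced*. Stage 2 has one more variable $g\in[-1,1]$, with cost $\zeta$, and the equation $g-y_1^+=0$. All other costs are zero. Finally, stage $H$ has the *terminal equation* $y_H^+-2y_H^-=0$, whose price is denoted by $\pi_\star$.

The matrices are deterministic and integer, with $n\le8$, $d=3$ and $\alpha=4$ for every $H$.

**Theorem 5.1.** *[Lower bounds] In this problem, let $|\mu|\le2^{1-J}$.*

*(i) The point $\bar x=0$ is optimal, and some multiplier satisfies $\|\pi\|_\infty\le8$. Every multiplier satisfies $\mathbb E[\pi_\star]=(2^J-1)\mu$.*

*(ii) If $\zeta$ is the constant $2^{1-J}$, then $\|\pi^\beta-\hat\pi\|_1\ge\frac12$ for all $\beta\ge2^{4-J}$.*

*(iii) Let $\hat\theta$ be any estimator based on $N$ independent copies of $\zeta$ and any number of sampled bits. There is a law of $\zeta$ on $\{-1,1\}$, with $|\mu|\le2^{1-J}$, for which*
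$$\mathbf E\big|\hat\theta-\mathbb E[\hat\pi_\star]\big|\ge\min\Big\{\frac12,\ \frac{2^{2^{H-1}}}{16\sqrt N}\Big\}.$$

*Proof.* Put $k_t:=\sum_{t'=2}^t\varepsilon_{t'}2^{H-t'}$, with $k_1=0$. Let $P_t$ be the probability of the observed string $(\varepsilon_2,\dots,\varepsilon_t)$. We have $2^{-(a+1)}\ge2^{-2^a}$ for integers $a\ge0$, and $\prod_{a\ge1}(1-2^{-a})\ge\frac14$. Hence $P_t\ge2^{-k_t}/4$.

Let $\rho_k:=2^{J-1-k}\mu$ for $0\le k<J$, and define prices as follows.

| Equation | Price |
|---|---|
| enforced equation for $y_t^-$ | $2\rho_{k_t}/P_t$ |
| enforced equation for $y_t^+$ | $-\rho_{k_t+2^{H-t}-1}/P_t$ |
| other equations in (21) | $0$ |
| terminal equation | $\rho_{k_H}/P_H$ |
| equation for $g$ | $\zeta$ |

Since $|\rho_k|\le2^{-k}$, these prices are bounded by 8. The reduced cost vanishes for every variable that is not fixed by its bounds:

- For $g$ and the free slack variables this is immediate.
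- For $y_H^\pm$, the enforced equation cancels the terminal one.
- For $y_t^-$ and $y_t^+$ with $1<t<H$, the enforced equation cancels the corresponding one at the child with $\varepsilon_{t+1}=0$ and $\varepsilon_{t+1}=1$, respectively.
- For $y_t^0$, the two children cancel each other, because $\rho_{k-1}=2\rho_k$.
- For $y_1^+$, the required identity is $\rho_{J-1}=\mathbb E[\zeta]$.

Thus $(0,\pi)$ solves (4) with $\beta=0$.

To compute the mean price, let $f(k):=2^k-1$ and define a process $v\in L^\infty$ with components
$$y_t^-=f(k_t),\qquad y_t^0=f(k_t+2^{H-t-1}),\qquad y_t^+=f(k_t+2^{H-t}),\qquad g=f(J),$$
the slack variables being determined by the equations in (21). This process vanishes on all fixed variables. Since $f(k+1)-2f(k)=1$, the process $Av$ equals 1 in the terminal equation and 0 in all others. The reduced cost $s$ of any multiplier vanishes on the variables that are not fixed, because $\bar x=0$ is strictly inside their bounds. Hence $0=\langle s,v\rangle=(2^J-1)\mu-\mathbb E[\pi_\star]$. This proves (i).

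For (ii), comparison with $x=0$ in (3) gives $\frac\beta2\|\pi^\beta\|_2^2\le-\langle c,x^\beta\rangle\le2^{1-J}$. For $\beta\ge2^{4-J}$ it follows that $|\mathbb E[\pi^\beta_\star]|\le\|\pi^\beta\|_2\le\frac12$. By (i), $\mathbb E[\hat\pi_\star]\ge1$.

For (iii) we use Le Cam's two-point method [23, Chapter 2]. Let $\mu_0:=\min\{2^{1-J},1/(4\sqrt N)\}$, and consider the two laws on $\{-1,1\}$ with means $\pm\mu_0$. Their Kullback–Leibler divergence is $\mu_0\ln\frac{1+\mu_0}{1-\mu_0}\le4\mu_0^2$. The bits have the same law in both cases. By Pinsker's inequality, the two laws $Q_\pm$ of all observations are at total variation distance at most $\sqrt{2N}\mu_0\le\frac12$.

By (i), the targets are $\pm\theta$, with $\theta:=(2^J-1)\mu_0$. Since $|\hat\theta-\theta|+|\hat\theta+\theta|\ge2\theta$, the sum of the two expected errors is at least $2\theta\int\min(dQ_+,dQ_-)\ge\theta$. One of them is therefore at least $\theta/2\ge2^{J-2}\mu_0$, which is the stated bound. □

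Item (ii) and the threshold (15), with $\gamma=1$ and $M=8$, give $\kappa\ge2^{J-7}$ for these matrices. Together with Lemma 3.1(ii), this shows that $\log\log\kappa$ has exact order $H$ for this family. A sampled tree contains exactly $N$ copies of $\zeta$. Item (iii) thus shows that the order $N^{-1/2}$ and the doubly exponential constant in (17) are unavoidable for any method using that tree.

## Concluding Remarks

For feasible multistage linear programs with deterministic matrices and bounded boxes, dual regularization converges in $L^p$, $p<\infty$, whenever that space contains a multiplier. Up to the factor $K$, the regularized prices are as small as any multiplier in all $L^p$-norms at once. The sampling bounds do not deteriorate as $\beta\to0$, so a guarantee of sample-insensitivity does not require any fixed level of constraint violation.

The constants are worst-case ones. They are moderate for networks with one reservoir, but Theorem 5.1 shows that three state variables can already make them very large. We have not determined their size for realistic systems with many reservoirs, and our proofs do not cover random constraint matrices.
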